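# The Exact Order of Convergence of Iterations for Generalized Discrete-Time Riccati Equations: Iterated Logarithms and Power Laws

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Linear systems with multiplicative noise and Markovian jumps are standard models in engineering, economics and finance. Their quadratic optimal control leads to coupled Riccati equations, whose maximal solution is usually computed by an iteration [8, 11, 13]. We determine the order of the error of the two basic iterations when they start strictly above that solution. The matrices to be inverted are allowed to be singular.

Let $(p_{ij})$ be an $N\times N$ transition matrix. For a tuple $X=(X(1),\dots,X(N))$ of real symmetric $n\times n$ matrices, put $\mathcal E_i(X)=\sum_jp_{ij}X(j)$ and

$$
\begin{pmatrix}Q(i,X)&S(i,X)\\S(i,X)^T&R(i,X)\end{pmatrix}
=\begin{pmatrix}Q(i)&L(i)\\L(i)^T&R(i)\end{pmatrix}
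+\sum_{l=0}^r\begin{pmatrix}A_l(i)^T\\B_l(i)^T\end{pmatrix}\mathcal E_i(X)\begin{pmatrix}A_l(i)&B_l(i)\end{pmatrix}.\tag{1}
$$

The symmetric weights $Q(i),R(i)$ may be indefinite. The equations are

$$
X(i)=\mathcal P(i,X):=Q(i,X)-S(i,X)R(i,X)^\dagger S(i,X)^T,\qquad i=1,\dots,N,\tag{2}
$$

where $\dagger$ denotes the Moore–Penrose inverse. The domain $\operatorname{dom}\mathcal P$ is defined by $R(i,X)\ge0$ and $\operatorname{Ker}R(i,X)\subseteq\operatorname{Ker}S(i,X)$ for all $i$.

**Definition 1.1.** A gain $F=(F(1),\dots,F(N))$ is *stabilizing* if the operator

$$
\mathcal L_F(X)(i)=\sum_l(A_l(i)+B_l(i)F(i))^T\mathcal E_i(X)(A_l(i)+B_l(i)F(i))
$$

has spectral radius less than one.

We assume throughout:

* **(A1)** There is a stabilizing gain.
* **(A2)** Some $\hat X\in\operatorname{dom}\mathcal P$ satisfies $\hat X\le\mathcal P(\hat X)$.

Then (2) has a maximal solution $\tilde X$. Let $\mathcal U_i$ replace $X(i)$ by $\mathcal P(i,X)$ and leave the other components unchanged. We study

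$$
X^{(k+1)}=\Psi(X^{(k)}),\qquad X^{(0)}>\tilde X,\tag{3}
$$

where $\Psi$ is either $\mathcal P$ or the Gauss–Seidel sweep $\mathcal G=\mathcal U_N\circ\dots\circ\mathcal U_1$. Every sufficiently large multiple of the identity is an allowed start.

Convergence theorems for iterations of this type are due to Freiling and Hochhaus [13], Dragan, Morozan and Stoica [11], and Ivanov [16]. Ivanov also estimates the one-step error for invertible $R(i,X)$ and measures a Gauss–Seidel speed-up experimentally. His treatment of singular $R(i,X)$ gives no rate. Linear rates for subclasses with invertible $R(i,\tilde X)$ appear in [7, 14]. The best mean-square decay rate of a system with multiplicative noise is studied in [17]. We omit the term $(\varepsilon/k)I$ used in [11], since it keeps the error at least $\varepsilon/k$.

Call $F$ *optimal* if $R(i,\tilde X)F(i)=-S(i,\tilde X)^T$ for all $i$. Put $\mathcal L_F^{\mathcal P}=\mathcal L_F$, and let $\mathcal L_F^{\mathcal G}$ be the Gauss–Seidel sweep formed from $\mathcal L_F$. Let $\rho=\rho_\Psi$ be the infimum of the spectral radii of $\mathcal L_F^\Psi$ over all optimal gains. Under (A1) and (A2), exactly three cases occur for (3).

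In the first case $\rho=0$, and the iteration reaches $\tilde X$ within $nN$ steps. Section 2 proves this.

In the second case $0<\rho<1$. Our main result, proved in Section 3, is that there are finitely many real exponents such that

$$
\|X^{(k)}-\tilde X\|\asymp\rho^k\,k^{\beta_0}(\log k)^{\beta_1}(\log\log k)^{\beta_2}\cdots(\log_mk)^{\beta_m}.\tag{4}
$$

If every $R(i,\tilde X)$ is invertible, linearization gives $\rho^kk^\nu$ with an integer $\nu$. Singular equations need not have a linearization. We show that they can produce irrational powers of $k$ and logarithms of any depth.

In the third case $\rho=1$. Section 4 shows that $k^\beta(X^{(k)}-\tilde X)$ has a nonzero limit for a rational $\beta\in(0,1]$. It follows that the Gauss–Seidel speed-up has a limit whenever $\rho>0$.

The closest result to (4) that we know is due to Haiden, Katzarkov, Kontsevich and Pandit [15]. They found iterated logarithms in gradient flows on metrics of quiver representations, using filtrations of modular lattices. Our proof requires no gradient structure. It applies Perron's method of subsolutions in fields of formal logarithmic series. It then returns to actual sequences through theorems of Aschenbrenner, van den Dries and van der Hoeven [2–4, 20].

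We identify tuples with block diagonal matrices. The symbols $\le$ and $<$ refer to the semidefinite order, and $\|\cdot\|$ is the spectral norm. The relation $\asymp$ means equality up to positive constant factors, and $\log_m$ is the $m$-fold logarithm. Positive constants $c,C$ may change from line to line. The parallel sum [1] is defined by

$$
x^T(X:Y)x=\min_{y+z=x}(y^TXy+z^TYz).
$$

It equals $(X^{-1}+Y^{-1})^{-1}$ for $X,Y>0$.

We use standard facts of semialgebraic geometry [6]. First-order statements transfer between real closed fields. A semialgebraic subset of a line is a finite union of points and intervals. A real semialgebraic function of $s$ either vanishes eventually or is asymptotic to a nonzero multiple of $s^q$, with $q$ rational, as $s\downarrow0$ or $s\to\infty$. Similarly, a positive semialgebraic function of small $(\varepsilon,\delta)$ is $\asymp\varepsilon^a\delta^b$ on some region $0<\delta\le\varepsilon^M$, with $\varepsilon$ small.

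## 2. The linear rate and the finite case

Fix any block sizes. Call a self-map $f$ of the positive semidefinite block diagonal matrices *admissible* if it is semialgebraic, monotone, concave, and continuous along decreasing sequences. Such a map satisfies

$$
f(sE)\ge sf(E)\quad(0\le s\le1),\qquad f(sE)\le sf(E)\quad(s\ge1).\tag{5}
$$

Inequalities $Y_j\le f(E_j)$ pass to limits, because $E_j\to E$ implies $E_j\le E+\delta I$ eventually. Compositions of admissible maps are admissible.

For iteration (3), put

$$
f(E)=\Psi(\tilde X+E)-\tilde X,\qquad E_k=X^{(k)}-\tilde X.
$$

The first lemma collects standard monotonicity arguments; compare [11, 13, 16].

**Lemma 2.1.** *The maximal solution exists, $f$ is admissible, and $f^k(E)\to0$ for every $E\ge0$. There are $V>0$ and $\kappa<1$ with $f(V)\le\kappa V$. If $X\ge\tilde X$ and $\mathcal P(X)\le X$, then*

$$
\mathcal P^{Nk}(X)\le\mathcal G^k(X)\le\mathcal P^k(X).\tag{6}
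$$

*Proof.* The number $x^T\mathcal P(i,X)x$ is the minimum over $u$ of the quadratic form (1) at $(x,u)$. The domain consists of those $X$ for which all these minima are finite. Hence the domain is upward closed, and $\mathcal P$ is monotone, concave and continuous along decreasing sequences. Also $\mathcal P(X)\le\mathcal L_F(X)+T_F$, where $T_F$ is the weight form evaluated at $u=Fx$.

Choose a stabilizing $F$ and solve $W=\mathcal L_F(W)+T_F+I$. Every $X\le\mathcal P(X)$ satisfies $X\le W-I$. By (A2), $W$ lies in the domain, and $\mathcal P(W)\le W-I$. Thus $\mathcal P^k(W)$ decreases to a solution $\tilde X$ that dominates all such $X$.

If $\mathcal P(X)\le X$, then

$$
\mathcal P(\mathcal U_iX)\le\mathcal P(X)\le\mathcal U_iX\le X.
$$

Repeating this proves (6). For $V=W-\tilde X$ we get $f(V)\le V-I\le\kappa V$ and $f^k(V)\to0$. By (5), every orbit of $f$ eventually lies below $V$. $\square$

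The next lemma is a form of the Collatz–Wielandt principle [19]. For a monotone map $g$ that is homogeneous of degree one, write

$$
\rho(g)=\inf\{\lambda: g(Y)\le\lambda Y\text{ for some }Y>0\}.
$$

**Lemma 2.2.** *Let $g$ be a monotone homogeneous map from positive definite to positive semidefinite matrices, and let $\gamma>0$. The set*

$$
\mathcal W=\{W>0: W\le\gamma I+g(W)\}
$$

*is bounded if and only if $\rho(g)<1$. In that case it has a greatest element $Y$, and $Y=\gamma I+g(Y)$. If $g$ is admissible, then $\rho(g)$ is the largest $\mu$ such that $g(Z)\ge\mu Z$ for some nonzero $Z\ge0$.*

*Proof.* Monotonicity and homogeneity imply continuity on positive definite matrices. If $\mathcal W$ is bounded, iteration of $\gamma I+g$ from $\gamma I$ increases to a fixed point $Y$. Hence $\rho(g)<1$. For $W\in\mathcal W$, take the least $\lambda$ with $W\le\lambda Y$. Then $W\le\lambda Y-(\lambda-1)\gamma I$, so $\lambda\le1$.

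Conversely, if $g(Y)\le\kappa Y$ with $Y>0$ and $\kappa<1$, the corresponding $\lambda$ satisfies $\lambda\le C+\kappa\lambda$. So $\mathcal W$ is bounded.

For $0<\mu<\rho(g)$, the set belonging to $g/\mu$ is unbounded. A limit of normalized elements satisfies $g(Z)\ge\mu Z$. Now let $\mu\uparrow\rho(g)$. No larger $\mu$ is possible, since $g(Z)\ge\mu Z$ and $g(Y)\le\lambda Y$ imply $\mu^kZ\le C\lambda^kY$. $\square$

**Theorem 2.1.** *There is a homogeneous admissible map $g$ with $\rho(g)=\rho$ such that*

$$
g(X:Y)\le g(X):g(Y),\tag{7}
$$

$$
(1+C\|E\|)^{-N}g(E)\le f(E)\le g(E).\tag{8}
$$

*Moreover, $\rho\le1$. If $\rho=0$, then $E_{nN}=0$. If $0<\rho<1$, then $cg^k(I)\le E_k\le Cg^k(I)$.*

*Proof.* First let $\Psi=\mathcal P$. Fix a mode and an optimal gain $\tilde F$, and write $\tilde R=R(i,\tilde X)$. Let $q_E$ be the quadratic form of the sum in (1), evaluated at $E$. Completing the square gives

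$$
x^Tf(E)(i)x=\min_v\{v^T\tilde Rv+q_E(x,\tilde Fx+v)\}.
$$

Define $g(E)(i)$ by restricting $v$ to $\operatorname{Ker}\tilde R$. Then $f\le g$. The inequality $q_{X:Y}(z+z')\le q_X(z)+q_Y(z')$ gives (7).

Split $v=v_0+v_1$, with $v_0\in\operatorname{Ker}\tilde R$ and $v_1\perp\operatorname{Ker}\tilde R$. We have $q_E(0,v_1)\le C\|E\|v^T\tilde Rv$. The triangle and Cauchy–Schwarz inequalities therefore give

$$
q_E(x,\tilde Fx+v_0)\le(1+C\|E\|)\{q_E(x,\tilde Fx+v)+v^T\tilde Rv\}.
$$

This proves (8). For $\Psi=\mathcal G$, take the sweep formed from the components of $g$. Properties (7) and (8) follow by composing its $N$ updates.

In both cases $g(E)\le\mathcal L_F^\Psi(E)$ for every optimal $F$, with equality for some $F$ depending on $E$. Hence $\rho(g)=\rho$.

Take $Z\ne0$ with $g(Z)\ge\rho Z$. If $\rho>1$, then (8) gives $f(sZ)\ge sZ$ for small $s>0$, contrary to Lemma 2.1.

The kernels of $g^k(I)$ increase, since $g(I)\le CI$. If two successive kernels coincide while $g^k(I)\ne0$, then $g^{k+1}(I)\ge cg^k(I)$, and so $\rho>0$. Thus $\rho=0$ forces $g^{nN}(I)=0$.

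Finally, if $\rho<1$, then $\sum\|E_k\|<\infty$. The product of the factors in (8) is therefore bounded away from zero. $\square$

## 3. The geometric case

We must find the growth of $g^k(I)$. Until Theorem 3.1, let $g$ be a semialgebraic, monotone, homogeneous self-map of the positive definite block diagonal matrices. Put $g^*(Y)=g(Y^{-1})^{-1}$ and assume

$$
g\text{ and }g^*\text{ are superadditive},\qquad\rho(g)\le1,\qquad\rho(g^*)\le1.\tag{9}
$$

Superadditivity of $g^*$ is a restatement of (7).

Let $\ell_0=t$ and $\ell_{j+1}=\log\ell_j$. Order the formal monomials $\prod_{j\ge0}\ell_j^{b_j}$, with $b_j\in\mathbb R$, lexicographically. Let $K_\omega$ be the Hahn field of real series in these monomials with reverse well-ordered support. Let $K_m$ be the subfield that uses only $\ell_0,\dots,\ell_m$. These fields are real closed and spherically complete [3, 4]. The map $g$ extends to them and retains its first-order properties.

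For scalars, $y\preccurlyeq z$ means $|y|\le C|z|$ for a real $C$, and $y\prec z$ means that $y/z$ is infinitesimal. For positive definite matrices, $X\preccurlyeq Y$ means $X\le CY$. Set

$$
\gamma_m=(\ell_0\cdots\ell_m)^{-1},\qquad\gamma_\omega=\prod_{j\ge0}\ell_j^{-1}.
$$

Series are differentiated termwise, with $\ell_j'/\ell_j=\gamma_j$. The shift $t\mapsto t+1$ is the ordered field automorphism $\sigma y=\sum_iy^{(i)}/i!$. It preserves leading terms.

Comparison of leading terms gives two facts in $K_m$, for every $m\le\omega$. First,

$$
y\preccurlyeq1\quad\Longrightarrow\quad\sigma y-y\prec\gamma_m.\tag{10}
$$

Second, $\sigma y/y-1\sim b_j\gamma_j$ if $b_j$ is the first nonzero exponent in the leading monomial of $y$.

Call $\delta\in K_m$ *negligible* if $|\delta|<\sigma a/a-1$ for every infinite $a\in K_m$. This means $\delta\prec\gamma_m$ for finite $m$, and $\delta\preccurlyeq\gamma_\omega$ for $m=\omega$. A matrix $X>0$ over $K_m$ is called a *subsolution*, respectively a *supersolution*, if

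$$
\sigma X\le(1+\delta)g(X),\qquad\text{respectively}\qquad g(X)\le(1+\delta)\sigma X,
$$

for a negligible $\delta\ge0$. Both properties persist from $K_m$ to $K_\omega$. Sums of subsolutions are subsolutions. Inversion exchanges supersolutions of $g$ with subsolutions of $g^*$.

**Lemma 3.1.** *If $X$ is a subsolution and $Y$ is a supersolution, then $X\preccurlyeq Y$.*

*Proof.* Let $\lambda$ be least with $X\le\lambda Y$. Then $\sigma X\le(1+\delta)\lambda\sigma Y$ with $\delta$ negligible. Hence $\sigma\lambda\le(1+\delta)\lambda$, so $\lambda$ is not infinite. $\square$

An invertible block diagonal $M$ over $K_m$ defines a moving frame $X=M^TYM$. In this frame $g$ becomes

$$
h(Y)=(\sigma M)^{-T}g(M^TYM)(\sigma M)^{-1}.
$$

Subsolutions and supersolutions of $h$ correspond to those of $g$. Write

$$
\mathcal W(\varepsilon)=\{W>0: W\le\gamma_mI+h(W)/(1+\varepsilon)\},
$$

and let $Y(\varepsilon)$ be its greatest element, when there is one. By transfer of Lemma 2.2, this happens whenever the traces in $\mathcal W(\varepsilon)$ have an upper bound in $K_m$. Then

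$$
h(Y(\varepsilon))=(1+\varepsilon)(Y(\varepsilon)-\gamma_mI).\tag{11}
$$

The function $Y(\varepsilon)$ is nonincreasing and semialgebraic over $K_m$. Define $Y^*(\varepsilon)$ in the same way from $h^*$.

The next lemma is the Perron step.

**Lemma 3.2.** *Let $m\le\omega$. Put $a_j=\ell_m^{1/j}$ for finite $m$, and $a_j=\ell_j$ for $m=\omega$. Suppose there are subsolutions $X_1\le X_2\le\cdots$ such that every subsolution is $\preccurlyeq a_jX_j$ for every $j$. Then there is a frame in which $Y(\varepsilon)$ and $Y^*(\varepsilon)$ exist and are $\preccurlyeq I$ for every non-negligible $\varepsilon>0$.*

*Proof.* For $x\ne0$, the exponents of the leading monomial of $x^TX_jx$ converge as $j\to\infty$. The limiting monomial $\nu(x)$ satisfies

$$
x^TX_jx\preccurlyeq\nu(x)\preccurlyeq a_jx^TX_jx.
$$

Its square root is an ultrametric norm. By spherical completeness, each block has an orthogonal basis for this norm. Indeed, one can successively subtract from a vector a nearest point in the span already constructed. Normalize these bases and use them as the frame.

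Every infinite element dominates some $a_j$. Therefore the following holds in this frame:

**(N)** Every subsolution is $\preccurlyeq I$. For every infinite $a>0$, some subsolution is $\succcurlyeq a^{-1}I$.

Write $\gamma=\gamma_m$. By monotonicity in $\varepsilon$, we may assume $\varepsilon\le1$. Suppose that $W\in\mathcal W(\varepsilon)$ has infinite trace, and put $Z=W/\operatorname{tr}W$. By (10),

$$
(1+\varepsilon)\sigma Z\le h(Z)+\tau\gamma I
$$

for some infinitesimal $\tau>0$. Choose $a=a_j$, with $j$ so large that $a^2\tau\prec1$ and $\sigma a\le(1+\varepsilon)a$. Choose a subsolution $X\succcurlyeq a^{-1}I$. Then

$$
\sigma(aZ)\le h(aZ)+Ca^2\tau\gamma\,\sigma X.
$$

The coefficient $Ca^2\tau\gamma$ is negligible. By superadditivity, $X+aZ$ is a subsolution. Its trace is infinite, which contradicts (N).

Thus all traces in $\mathcal W(\varepsilon)$ are finite, and in particular less than $t$. So $Y(\varepsilon)$ exists and is $\preccurlyeq I$.

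By (10) and (11), $h(Y(\varepsilon))\le(1+\varepsilon)\sigma Y(\varepsilon)$. Given an infinite $a>0$, take $\varepsilon=\sigma a/a-1$. Then $aY(\varepsilon)$ is a supersolution that is $\preccurlyeq aI$. Also, every supersolution is $\succcurlyeq I$, by Lemma 3.1 and (N). After inversion, these two statements are (N) for $h^*$. The same argument now applies to $Y^*(\varepsilon)$. $\square$

**Lemma 3.3.** *For every finite $m$, there are a subsolution $X$ and a supersolution $Y$ over $K_m$ with $Y\preccurlyeq\ell_m^CX$ for some real $C$.*

*Proof.* For real $s>0$, Lemma 2.2 gives a nonincreasing semialgebraic solution of

$$
\Phi(s)=I+g(\Phi(s))/(1+s).
$$

Then $t\Phi(1/t)$ is a supersolution over $K_0$. The same construction for $g^*$, followed by inversion, gives a subsolution. Every element of $K_0$ is bounded by a power of $t$. This proves the case $m=0$.

Suppose that $X,Y$ are given at level $m$. For a subsolution $Z\ge X$, Lemma 3.1 shows that $\det Z/\det X$ has leading monomial $\ell_m^{e(Z)}$, with $e(Z)$ in a fixed bounded interval. Taking sums, choose increasing subsolutions $X_j\ge X$ with $e(X_j)\ge\sup e-1/j$. For any subsolution $Z$, the eigenvalues of $X_j^{-1}(X_j+Z)$ are at least one, and their product is $\preccurlyeq\ell_m^{1/j}$. Thus Lemma 3.2 applies.

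In its frame, put $\Phi(s)=Y(s\gamma_m)$. Let $\Phi^\sigma$ be the semialgebraic function obtained by applying $\sigma$ to the coefficients that define $\Phi$. It is also nonincreasing. For every real $s>0$ and every real $\eta>0$, Lemma 3.2 and (10) give

$$
\Phi(s)\le\ell_m^\eta I,\qquad\Phi^\sigma(s)\ge\Phi(s)-\gamma_mI.\tag{12}
$$

A semialgebraic set over $K_m$ that contains all positive reals contains an interval from an infinitesimal of $K_m$ to a positive real. Its extension to $K_{m+1}$ therefore contains $s=1/\ell_{m+1}$. Hence $\Phi(s)$ exists and (12) holds for this $s$.

The first inequality, valid for every $\eta$, implies $\Phi(s)\preccurlyeq\ell_{m+1}^CI$. Since $\sigma s<s$, the second gives

$$
\sigma(\Phi(s))=\Phi^\sigma(\sigma s)\ge\Phi(s)-\gamma_mI.
$$

As $s\gamma_m=\gamma_{m+1}$, equation (11) yields

$$
h(\Phi(s))\le(1+\gamma_{m+1})\sigma(\Phi(s)).
$$

So $\ell_{m+1}\Phi(s)$ is a supersolution over $K_{m+1}$. The same construction for $h^*$ gives a subsolution that is $\succcurlyeq\ell_{m+1}^{-C}I$. $\square$

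**Lemma 3.4.** *Over $K_\omega$ there are a subsolution $X$ and a supersolution $Y$ with $Y\preccurlyeq X$.*

*Proof.* Let $X_j$ be the sum of the subsolutions from Lemma 3.3 at levels $0,\dots,j+1$. By Lemma 3.1, every subsolution over $K_\omega$ is $\preccurlyeq\ell_{j+1}^CX_j\preccurlyeq\ell_jX_j$. Use the frame of Lemma 3.2.

Consider the set of $u>0$ for which $Y(u\gamma_\omega)$ and $Y^*(u\gamma_\omega)$ exist and are at most $uI$. It is semialgebraic and contains every infinite $u>0$. There is no least infinite element, so one of its intervals contains a real $u\ge1$.

For this $u$, the element $u\gamma_\omega$ is negligible. By (10) and (11), $Y=Y(u\gamma_\omega)$ is a supersolution and $X=Y^*(u\gamma_\omega)^{-1}$ is a subsolution. They satisfy $Y\le u^2X$. $\square$

To pass from series to functions we need three published results. An *H-field* is an ordered differential field with two properties: elements above all constants have positive derivative, and each bounded element differs infinitesimally from a constant. A *Hardy field* is a field of real germs at $+\infty$ that is closed under differentiation.

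Let $\mathbb T$ be the field of logarithmic-exponential transseries [4]. It contains $\mathbb T_{\log}=\bigcup_{m<\omega}K_m$. Each element of $\mathbb T$ has finite logarithmic depth, and each infinite element dominates some $\ell_m$. Let $\mathbb T^{\rm da}$ be the subfield of elements that are differentially algebraic over $\mathbb R$.

* **(T1)** The H-field $K_\omega$ has an H-field extension containing $v\prec1$ with $v'=\gamma_\omega$. This is the extension theorem for a gap [2; 4, Chapter 10]. Here $\gamma_\omega$ is a gap because $y'\prec\gamma_\omega\prec a'/a$ whenever $y\preccurlyeq1\prec a$; see [3].
* **(T2)** A finite Boolean combination of differential-polynomial equations and inequalities over $\mathbb T_{\log}$ that is solvable in an H-field extension of $\mathbb T_{\log}$ is solvable in $\mathbb T$. If its coefficients lie in $\mathbb T^{\rm da}$, it is solvable there. This follows from model completeness and the Newton–Liouville closure of the $\omega$-free field $\mathbb T_{\log}$ [4, Chapters 14–16].
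* **(T3)** As an ordered differential field over $\mathbb R$, $\mathbb T^{\rm da}$ is isomorphic to a Hardy field, with finite logarithmic monomials corresponding to their usual germs [20].

**Theorem 3.1.** *Let $g$ be any homogeneous admissible map satisfying (7), with $\rho(g)>0$. There are a finite $m$ and real numbers $\beta_0,\dots,\beta_m$ such that*

$$
\|g^k(I)\|\asymp\rho(g)^k\,k^{\beta_0}(\log k)^{\beta_1}\cdots(\log_mk)^{\beta_m}.
$$

*Proof.* Normalize $\rho(g)=1$.

*Step 1: maps satisfying (9).* Take $X,Y,u$ from Lemma 3.4, in the original coordinates. Choose $C>0$ with $t^{-C}I\le X,Y\le t^CI$. Fix an integer $p\ge2C+3$ and put $T_py=\sum_{i<p}y^{(i)}/i!$. Replacing $\sigma$ by $T_p$ changes $\sigma X$ and $\sigma Y$ by $O(t^{C-p})$. This is a relative error $O(t^{-3})$.

Let $\prod_j\ell_j^{\beta_j}$ be the leading monomial of $\operatorname{tr}X$. With $v$ from (T1), the following system is satisfied for each finite $q$:

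$$
\begin{gathered}
t^{-C}I\le X,Y\le t^CI,\qquad Y\le u^2X,\qquad|v|\le1,\qquad v'\ge t^{-2},\\
T_pX\le(1+2uv')g(X),\qquad g(Y)\le(1+2uv')T_pY,\\
\ell_q^{-1}\le\frac{\operatorname{tr}X}{\ell_0^{\beta_0}\cdots\ell_q^{\beta_q}}\le\ell_q.
\end{gathered}\tag{13}
$$

Since $g$ is semialgebraic, (T2) and (T3) give, for each $q$, a solution of (13) in the Hardy field $\mathbb T^{\rm da}$.

In a Hardy field, l'Hôpital's rule shows that $y=O(t^C)$ implies $y^{(p)}=O(t^{C-p})$. Taylor's formula therefore gives, for all large integers $k$,

$$
X(k+1)\le(1+3uv'(k))g(X(k)),\qquad g(Y(k))\le(1+3uv'(k))Y(k+1).
$$

The germ $v'$ is positive, eventually monotone and integrable. Hence $\prod_k(1+3uv'(k))$ converges. Monotonicity and homogeneity give

$$
c_1X(k)\le g^k(I)\le c_2Y(k)\le c_2u^2X(k).
$$

In particular, the traces obtained for different $q$ have the same order. Fix one of them, $y\in\mathbb T^{\rm da}$. The last line of (13) implies

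$$
\log y=\sum_{j\le q}\beta_j\ell_{j+1}+O(\ell_{q+1})\qquad\text{for every }q.
$$

Thus $\beta_j$ is the coefficient of $\ell_{j+1}$ in the transseries $\log y$. Its depth is finite, so only finitely many $\beta_j$ are nonzero. The difference $\log y-\sum_j\beta_j\ell_{j+1}$ is $O(\ell_q)$ for every $q$, and is therefore bounded. This proves the theorem under (9).

*Step 2: reduction to (9).* For $0<\mu<1$, the matrices $Z\ge0$ with $g(Z)\ge\mu Z$ form a nonzero convex cone that is invariant under $g$. Let $U_\mu$ be their largest range. These subspaces decrease with $\mu$, so they equal a fixed $U\ne0$ for $\mu$ near $1$. Fix such a $\mu$, and let $P$ be the orthogonal projection onto $U$.

If $Z$ in the cone has range $U$, then so does $g(Z)$. Hence $g$ restricts to a map $g_U$ on matrices supported in $U$, and this map preserves definiteness. Lemma 2.2 gives $\rho(g_U)=1$. Inverting $g(Z)\ge\mu'Z$ and letting $\mu'\uparrow1$ gives $\rho(g_U^*)\le1$. So Step 1 applies to $g^k(P)$. It remains to prove

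$$
\|g^k(I)\|\le C\|g^k(P)\|.
$$

Put $H_k=g^k(I)$. The semialgebraic solution of $\Phi=I+g(\Phi)/(1+s)$ satisfies $I\le\Phi\le s^{-C}I$ for small $s$. Taking $s=1/k$, and arguing in the same way for $g_U^*$, gives

$$
k^{-C}P\le g^k(P)\le H_k\le k^CI\qquad\text{for large }k.\tag{14}
$$

On the set of $W>0$ with $W\le I+g(W)/\mu$, every limit of $W/\|W\|$ at infinity is supported in $U$. By semialgebraicity there is $c>0$ such that

$$
\|P^\perp WP^\perp\|\le C(1+\|W\|)^{1-c}
$$

on this set. By superadditivity, the set contains $\sum_{j\le k}\mu^{-j}H_j$. With (14), it follows that $\delta_k=k^2\|P^\perp H_kP^\perp\|$ decays exponentially. For $D_k=PH_kP$, the Cauchy–Schwarz inequality gives

$$
H_k\le(1+k^{-2})(D_k+\delta_kI).
$$

For fixed $\tau\in(0,1)$, Dini's theorem shows that all sufficiently small $\delta>0$ satisfy

$$
Pg(D+\delta I)P\le(1+\tau)g(D)\quad\text{whenever}\quad\tau P\le D\le\tau^{-1}P.
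$$

The supremum of the permissible $\delta\le1$ is a positive semialgebraic function of $\tau$. It therefore exceeds a fixed power of $\tau$ near zero. Take $\tau=k^{-M}$, with $M\ge2$ large enough for (14). For large $k$, the value $\delta_k$ is permissible, so

$$
D_{k+1}\le(1+k^{-2})^2g(D_k).
$$

Hence $D_k\le Cg^k(P)$. Since $\delta_k$ decays exponentially, (14) gives the required bound. $\square$

Theorems 2.1 and 3.1 now give the main result.

**Theorem 3.2.** *Assume (A1), (A2) and $0<\rho_\Psi<1$. Then (4) holds for every $X^{(0)}>\tilde X$. The exponents do not depend on $X^{(0)}$.*

Two examples show that arbitrary real powers and arbitrarily deep logarithms are needed. In both, $n=2$, $r=0$, all weights vanish, $X^{(0)}=I$, and $\rho\in(0,1)$ is prescribed. The gain $F=0$ is stabilizing, and $\tilde X=0$. We drop the subscript of $A_0,B_0$.

**Example 3.1.** Let $N=2$ and $\beta\in(0,1)$. Take transition rows $(1/2,1/2)$ and $(\beta,1-\beta)$, and set

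$$
A(1)=\sqrt{2\rho}\,(e_1+e_2)e_1^T,\quad B(1)=0,\qquad
A(2)=\sqrt{\tfrac{\rho}{1-\beta}}\,e_2e_2^T,\quad B(2)=e_1-e_2.
$$

For $k\ge1$, we have $X^{(k)}=\rho^k(x_ke_1e_1^T,\,y_ke_2e_2^T)$. With $b=(1-\beta)/\beta$,

$$
x_{k+1}=x_k+y_k,\qquad y_{k+1}^{-1}=y_k^{-1}+bx_k^{-1}.
$$

The ratio $w_k=x_k/y_k$ satisfies $w_{k+1}=w_k+1/\beta+b/w_k$. Hence $w_k=k/\beta+O(\log k)$. Since $x_{k+1}=(1+1/w_k)x_k$,

$$
\|X^{(k)}-\tilde X\|\asymp\rho^kk^\beta.
$$

The exponent is the transition probability $p_{21}$.

**Example 3.2.** Number the modes from zero, and let $v_i$ alternate between $e_1$ and $e_2$. Put $p_{00}=1$, $A(0)=\sqrt\rho\,v_0v_0^T$ and $B(0)=0$. For $i\ge1$, put $p_{ii}=p_{i,i-1}=1/2$ and choose one of

$$
(A(i),B(i))=(\sqrt{2\rho}\,(e_1+e_2)v_i^T,\ 0),\qquad
(A(i),B(i))=(\sqrt{2\rho}\,e_1v_i^T,\ e_1-e_2).
$$

Then $X^{(k)}(i)=\rho^kz_k(i)v_iv_i^T$ for $k\ge1$, and $z_k(0)=1$. According to the choice, $z_{k+1}(i)$ equals $z_k(i)+z_k(i-1)$ or $z_k(i):z_k(i-1)$. Up to constant factors, a mode thus applies to its predecessor either partial summation $\mathcal S_0$ or the operation $\mathcal S_0^*z=1/\mathcal S_0(1/z)$.

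Define $\mathcal S_{j+1}=\mathcal S_j\mathcal S_j^*$ and $\mathcal S_{j+1}^*=\mathcal S_j^*\mathcal S_j$. For every finite monomial $z$ in $\ell_j,\ell_{j+1},\dots$, we claim

$$
\mathcal S_jz\asymp1+\int z\,d\ell_j.
$$

This is clear for $j=0$. If it holds for $j$ and $z$ does not contain $\ell_j$, then $\mathcal S_j^*z\asymp z/\ell_j$. Applying $\mathcal S_j$ proves the claim for $j+1$.

Thus $2^m$ modes produce $\mathcal S_m1\asymp\log_mk$. Append $2^m$ summation modes, so that the last component dominates all the others. For every $m\ge1$ this gives

$$
\|X^{(k)}-\tilde X\|\asymp\rho^kk^{2^m}\log_mk.
$$

## 4. The critical case

Now let $\rho=1$. Power laws are familiar from critical branching processes [12]. We obtain them by comparison with semialgebraic equations, an idea used for stochastic games by Bewley and Kohlberg [5]. To obtain a limit, we adapt the implicit-step estimate of Crandall and Liggett [9] and Kobayashi [18] to the semidefinite order.

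**Lemma 4.1.** *Let $h$ be admissible, let $a>0$, and let $k,m$ be positive integers. Suppose that $Z=(1+a/k)h(Z)$. Put $\theta=m/(m+k)$ and $Y_0=Z$. For $i\ge1$, let $Y_i$ be the greatest solution in $[0,Z]$ of*

$$
Y_i=\theta Y_{i-1}+(1-\theta)h(Y_i).\tag{15}
$$

*Then $e^{-a}Z\le Y_m\le Z$. With $\eta=e^a(1/m+1/k)^{1/2}$,*

$$
(1-\eta)h^k(Z)\le Y_m\le(1+\eta)h^k(Z).
$$

*Proof.* Decreasing iteration from $Z$ constructs $Y_i$. The number $p=(1+a/m)^{-1}$ satisfies $\theta+(1-\theta)p/(1+a/k)\ge p$. By (5) and induction,

$$
Y_i\ge p^iZ\ge e^{-ai/m}Z.
$$

Similarly, $e^{-aj/k}Z\le h^j(Z)\le Z$.

For $0\le i\le m$ and $0\le j\le k$, put

$$
b_{ij}=e^a\left[\left(\frac im-\frac jk\right)^2+\frac{i+j}{mk}\right]^{1/2}.
$$

We claim that $(1-b_{ij})h^j(Z)\le Y_i\le(1+b_{ij})h^j(Z)$. The preceding bounds prove this when $ij=0$. Direct expansion gives

$$
\theta b_{i-1,j}^2+(1-\theta)b_{i,j-1}^2=b_{ij}^2,
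$$

and hence $\theta b_{i-1,j}+(1-\theta)b_{i,j-1}\le b_{ij}$. Insert the bounds for $(i-1,j)$ and $(i,j-1)$ into (15) and use (5). A negative lower coefficient causes no difficulty, since $h\ge0$. This proves the claim by induction. Finally, $b_{mk}=\eta$. $\square$

**Theorem 4.1.** *Assume (A1), (A2) and $\rho_\Psi=1$. There are a rational $\beta\in(0,1]$ and a nonzero $W_\Psi\ge0$ such that*

$$
k^\beta(X^{(k)}-\tilde X)\longrightarrow W_\Psi\qquad\text{for every }X^{(0)}>\tilde X.
$$

*Proof.* Put $f_\delta=f+\delta I$. For small $\varepsilon>0$ and $\delta\ge0$, we have $(1+\varepsilon)f_\delta(V)<V$. By (5), every $E\ge0$ with $E\le(1+\varepsilon)f_\delta(E)$ lies below $V$. Iteration from $V$ gives a greatest such matrix $Z(\varepsilon,\delta)$, which satisfies the inequality with equality.

This matrix is semialgebraic and nondecreasing in both parameters. It decreases to $Z(\varepsilon,0)$ as $\delta\downarrow0$. By Lemma 2.1, $Z(\varepsilon,0)$ decreases to zero as $\varepsilon\downarrow0$. Lemma 2.2 and (8) give $\|Z(\varepsilon,0)\|\ge c\varepsilon$. Therefore

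$$
\|Z(\varepsilon,0)\|\asymp\varepsilon^\beta\qquad\text{for a rational }\beta\in(0,1].\tag{16}
$$

On some region $0<\delta\le\varepsilon^M$, the determinant of $Z(\varepsilon,\delta)$ has the order of a monomial. Since $Z(2\varepsilon,\delta)\ge Z(\varepsilon,\delta)>0$, the bounded ratio of determinants gives

$$
Z(2\varepsilon,\delta)\le CZ(\varepsilon,\delta)
$$

on that region.

If $E\le\lambda Z(\varepsilon,\delta)$ with $\lambda\ge1$, then $f(E)\le\lambda Z(\varepsilon,\delta)/(1+\varepsilon)$. For a parameter $\varepsilon_0$ of fixed order, the orbit therefore falls below $Z(\varepsilon_0,\delta)\ge\delta I$ within $O(\log(1/\delta))$ steps. Passing from parameter $2s$ to $s$ takes $O(1/s)$ further steps. Summing over successive halvings gives

$$
E_j\le Z(\varepsilon,\delta)\qquad\text{for }j\ge C_1/\varepsilon+C_2\log(1/\delta).\tag{17}
$$

Only $C_2$ depends on the start.

Fix $a\ge1$ and $m>e^{2a}$. Let $Y(k,\delta)$ be the matrix $Y_m$ of Lemma 4.1 for $h=f_\delta$ and $Z=Z(a/k,\delta)$. It is defined for large real $k$, is semialgebraic, and decreases to $Y(k,0)$ as $\delta\downarrow0$. Thus, for some $M'\ge M$ and all large $k$,

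$$
Y(k,k^{-M'})\le Y(k,0)+k^{-2}I.
$$

By (16), the semialgebraic function $k^\beta Y(k,0)$ has a finite nonzero limit $W_{a,m}$.

For large $k$ we have $E_0\ge Z(a/k,0)$, so $E_k\ge Y(k,0)/(1+\eta)$. On the other hand, apply (17) with $\varepsilon=a/k$ and $\delta=k^{-M'}$, and then take $k$ further steps. This gives

$$
E_j\le\frac{Y(k,0)+k^{-2}I}{1-\eta}\qquad\text{for }j\ge(1+2C_1/a)k.
$$

Consequently, for every vector $x$,

$$
\frac{x^TW_{a,m}x}{1+e^a/\sqrt m}
\le\liminf_kk^\beta x^TE_kx
\le\limsup_kk^\beta x^TE_kx
\le\frac{(1+2C_1/a)^\beta\,x^TW_{a,m}x}{1-e^a/\sqrt m}.
$$

The outer bounds do not depend on $E_0$. Their scalar factors approach one if we take first $a$, and then $m$, large. Hence the limit exists, is nonzero and is independent of the start. $\square$

We can now compare the two methods. Let $k_\Psi(\tau)$ be the first index at which the error in (3) is at most $\tau$.

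**Theorem 4.2.** *Under (A1) and (A2), $\rho_{\mathcal P}^N\le\rho_{\mathcal G}\le\rho_{\mathcal P}$. Either iteration (3) converges at least linearly if and only if some optimal gain is stabilizing. If $\rho_{\mathcal P}>0$, then*

$$
\lim_{\tau\downarrow0}\frac{k_{\mathcal G}(\tau)}{k_{\mathcal P}(\tau)}=
\begin{cases}
\log\rho_{\mathcal P}/\log\rho_{\mathcal G},&\rho_{\mathcal P}<1,\\[1mm]
(\|W_{\mathcal G}\|/\|W_{\mathcal P}\|)^{1/\beta},&\rho_{\mathcal P}=1.
\end{cases}
$$

*The limit lies in $[1/N,1]$. In the second case both iterations have the same exponent $\beta$.*

*Proof.* Apply (6) to the start $\tilde X+V$, and insert Theorems 2.1, 3.2 and 4.1. The rates, exponents and limits in those theorems do not depend on the start. $\square$

Iteration (12) of [16] keeps the gain fixed during each sweep, so it differs from $\mathcal G$. If $X\ge\tilde X$ and $\mathcal P(X)\le X$, induction over the modes shows that its next iterate $X'$ satisfies $\mathcal G(X)\le X'\le\mathcal P(X)$ and $\mathcal P(X')\le X'$. From such a start with $X>\tilde X$, its error therefore lies between the two errors determined here. In particular, that error is $\asymp k^{-\beta}$ in the critical case.

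## 5. Conclusion

Under stabilizability and solvability of the Riccati inequality, we have classified the error of the fixed-point and Gauss–Seidel iterations started strictly above the maximal solution. The error vanishes after finitely many steps, or has the order of a geometric sequence times a finite logarithmic monomial, or is asymptotic to a rational power law. Neither definiteness of the weights nor invertibility of $R(i,\tilde X)$ is required.

In the geometric case the result holds up to constant factors. Its proof gives no formula for the exponents and no explicit bound on the logarithmic depth. Example 3.2 shows that this depth is unbounded as the number of modes grows, even for planar systems without multiplicative noise.
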